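# Sharp Robustness Bounds for Paragraph Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Paragraph Vector (`doc2vec`) embeds a document by minimizing a softmax loss with a ridge penalty $\alpha$. Catellier, Vaiter and Garreau proved that replacing $s$ out of $T$ words moves the embedding by $O(s/T)$, provided that $s/T$ is doubly exponentially small in $1/\alpha$. We remove this restriction and determine the worst-case displacement. For every model, document and $\alpha$, we bound it from above and from below by the same explicit expression, up to model-dependent constant factors on the displacement and on $s$. The upper bound holds for all $s$, and the lower bound once $s$ exceeds a constant multiple of the context size. We deduce the exact number of replacements that a document tolerates uniformly in $\alpha$, and the optimal exponents in the Lipschitz constant and in its range of validity.

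## 1. Introduction

Many text vectorizers are given by a formula, from which the effect of changing a word can be read. The `doc2vec` model (Le & Mikolov, 2014) is not: each document defines an optimization problem, and its embedding is the minimizer. The objective can be nearly flat, so a small edit may move this minimizer far.

Catellier, Vaiter & Garreau (2023), hereafter CVG, gave the first guarantee. Their Theorem 5.1 states that replacing $s$ of the $T$ words moves the embedding $q_0$ by at most $Ls/T$ whenever $s/T\le c$. Their constants satisfy

$$c\le c_0\exp\!\big(-2e^{10\sigma_{\max}(R)^2/\alpha}\big),\qquad L=L_0\,e^{5\sqrt2\,\sigma_{\max}(R)\|q_0\|},$$

where $R$ is the output matrix and $c_0,L_0$ depend on the model. Their proof also allows a threshold doubly exponentially small in $\|q_0\|$. They identify these constants as the main weakness of the result. We therefore ask:

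> *Given a document, how far can $s$ replacements **actually** move its embedding?*

**Contributions.** Under the assumptions of CVG on the model, and for all three variants of `doc2vec`, we prove:

- **matching upper and lower bounds** on the displacement of each document, with no upper restriction on $s$ (Theorem 4.1);
- a **Lipschitz bound for all perturbations** (Corollary 5.1), whose exponents are **optimal for every model** (Proposition 5.2);
- the **exact range of $s$** on which robustness is uniform in $\alpha$ (Corollary 5.3).

**Related work.** *(Stability of minimizers).* We know of no later improvement of the theorem of CVG, but two general tools apply to it: strong convexity (Bousquet & Elisseeff, 2002) and generalized self-concordance (Bach, 2010). Control of the Hessian near the original minimizer also underlies recent work on data removal (Rubinstein & Hopkins, 2025; Kuang & Xia, 2026). Section 3 records what these tools give, and we take it as the baseline to beat.

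*(Existence and size of minimizers).* The existence of logistic maximum likelihood estimates is governed by separation (Albert & Anderson, 1984). Our threshold $\beta(x)$ is the analogue of the *overlap* of Christmann & Rousseeuw (2001). Norm bounds for minimizers and near-minimizers of log-sum-exp functions are due to Singh & Vishnoi (2014), Straszak & Vishnoi (2019) and Bürgisser et al. (2020). Lemma F.1 is a regularized variant of these.

*(Proximity theorems).* We use conformal decompositions (Rockafellar, 1969) in the way they are used for separable convex optimization (Hochbaum & Shanthikumar, 1990). Our ratio $\Delta/\eta$ plays the role of a circuit imbalance (Dadush et al., 2021).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm d_H$ for the Hamming distance, $\sigma$ for the softmax, and $\psi_j=-\log\sigma_j$. For a distribution $p$ on $[D]$, $p(A)$ is the mass of $A$ and $\mathbb E_p$ is the expectation.

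## 2. Framework

**The model.** A document is a sequence $x\in[D]^T$. A model consists of a matrix $R\in\mathbb R^{D\times d}$ with rows $r_1,\dots,r_D$, and a map sending the $2\nu$ words around position $t$ to a vector $\pi_t\in\mathbb R^D$. PVDMmean and PVDMconcat are two choices of this map. For PVDBOW, $\pi_t=0$ and we set $\nu=0$.

Let $I\subseteq[T]$ be the interval of predicted positions, which is $\{\nu+1,\dots,T-\nu-1\}$ in CVG. For $\alpha>0$, the embedding $q_0$ of $x$ is the minimizer of

$$J_x(q)=\frac1T\sum_{t\in I}\psi_{x_t}(\pi_t+Rq)+\frac\alpha2\|q\|^2 .$$

We assume throughout that **the $r_j$ affinely span $\mathbb R^d$ and that $|I|\ge T/2$**. The first condition follows from the hypotheses $\sigma_{\min}(R)>0$ and $\mathrm{Im}(R)\subset\mathbb 1^\perp$ of CVG. The second is forced by their smallness condition as soon as one word is replaced.

**Displacement.** Given $\tilde x\in[D]^T$, we follow CVG and let $q(\mu)$ minimize $J_\mu=(1-\mu)J_x+\mu J_{\tilde x}$. Thus $q(1)$ is the embedding of $\tilde x$. For $s\in[T]$, define

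$$\omega_x(s)=\max_{\mathrm d_H(x,\tilde x)\le s}\|q(1)-q_0\|,\qquad \bar\omega_x(s)=\max_{\mathrm d_H(x,\tilde x)\le s}\ \sup_{\mu\in[0,1]}\|q(\mu)-q_0\| .$$

Clearly $\omega_x\le\bar\omega_x$. Our upper bounds concern $\bar\omega_x$, as in CVG, and our lower bounds concern $\omega_x$.

**Model constants.** Let $\Delta=\max_{j,k}\|r_j-r_k\|$. Let $K$ be the largest value of $e^{\pi_{t,j}-\pi_{t,k}}$ over all contexts and all $j,k$.

Let $\mathcal A$ consist of the differences $r_j-r_k$ and the canonical basis of $\mathbb R^d$. Let $\mathcal V$ be the finite set of unit vectors orthogonal to $d-1$ linearly independent elements of $\mathcal A$. Finally, $\eta$ is the smallest nonzero value of $|\langle v,r_j-r_k\rangle|$ with $v\in\mathcal V$.

## 3. Warm-up: small perturbations

The standard tools give the following.

**Proposition 3.1 (Local robustness).** *Let $N=2\nu+1$, and let $\lambda$ be the smallest eigenvalue of $\nabla^2J_x(q_0)$. Then $\bar\omega_x(s)\le N\Delta s/(\alpha T)$ for all $s$, and*

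$$\bar\omega_x(s)\le\frac{2N\Delta}{\lambda}\cdot\frac sT\qquad\text{whenever}\qquad\frac sT\le\frac{\lambda}{2N\Delta^2}.$$

*If $\mathrm{Im}(R)\subset\mathbb 1^\perp$, then $\lambda\ge\sigma_{\min}(R)^2e^{-\Delta\|q_0\|}/(2KD)$.*

Since $\Delta\le\sqrt2\,\sigma_{\max}(R)$ and $\log K\le\sqrt2\max\|\pi_t\|$, this already implies the theorem of CVG. However, the first bound degenerates as $\alpha\to0$, and the second only covers displacements up to $1/\Delta$. Neither says whether the displacement it allows can occur.

## 4. Arbitrary perturbations

### 4.1. Cuts and facets

For $a,b,\varepsilon\ge0$, let $\tau(a,b,\varepsilon)$ be the unique solution $y\ge0$ of

$$W_{a,b}(y)+\alpha y=\varepsilon,\qquad\text{where}\quad W_{a,b}(y)=a(e^y-1)+b(1-e^{-y}).$$

Informally, a step of length $y$ inflates a probability mass $a$, deflates a mass $b$, and works against the penalty. Then $\tau$ is the step that a budget $\varepsilon$ pays for.

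**Cuts.** A *cut* $H$ is a pair of sets $H^\pm=\{j:\pm(\langle u,r_j\rangle-\theta)>0\}$, with $u\ne0$, $\theta\in\mathbb R$ and $H^+\neq\emptyset$. Words lying on the hyperplane belong to neither set. With $p=\sigma(Rq_0)$, we define

$$\mathrm{Cut}_x(\varepsilon)=\max_H\ \tau\big(p(H^+),p(H^-),\varepsilon\big).$$

**Facets.** The *depth* of word $j$ in direction $v$ is $\delta_v(j)=\max_k\langle v,r_k-r_j\rangle$. Words of depth zero are *top words*. Put

$$m_v(x)=\frac1T\sum_{t\in I}\delta_v(x_t),\qquad M_v=m_v(x)+\alpha\langle v,q_0\rangle .$$

By (4) below, $M_v$ is the depth predicted by the model, so it is positive. Let $h_v(s)$ be $1/T$ times the sum of the $\min(s,|I|)$ largest numbers $\delta_v(x_t)$, $t\in I$. This is the largest decrease of $m_v$ that $s$ replacements can produce.

Let $\mathcal N\subseteq\mathcal V$ be the set of outer unit normals to the facets of $\mathrm{conv}\{r_j\}$. We define

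$$\mathrm{Fac}_x(s)=\max_{v\in\mathcal N}\ \tau\big(0,M_v,h_v(s)\big).$$

### 4.2. Robustness result

We first describe the three ideas of the proof.

**From trajectories to lines.** We do not follow $q(\mu)$ through a differential equation. Instead, we show that $\|q(\mu)-q_0\|$ is comparable to the longest exact line search from $q_0$ along a direction of $\mathcal V$. This comparison holds at all distances and for all $\alpha$.

**Two phases along a line.** Along $v\in\mathcal V$, distinct word scores differ by at least $\eta$. Until the top words carry half of the predicted mass, the motion is governed by a cut. Afterwards the predicted depth decays exponentially, and the motion is governed by a facet.

**Explicit attacks.** To realize a cut, we overwrite a well-chosen block with a single word. To realize a facet, we replace the $s$ deepest words.

**Theorem 4.1 (Sharp robustness of `doc2vec`).** *There is a constant $C\ge1$, bounded by a fixed polynomial in $d,\nu,K,\Delta,1/\eta$ and $\log D$, with the following property. For every $\alpha>0$, every document $x\in[D]^T$ and every $s\in[T]$,*

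$$\bar\omega_x(s)\ \le\ C\Big[\mathrm{Cut}_x\Big(\frac{Cs}{T}\Big)+\mathrm{Fac}_x(s)\Big].$$

*If moreover $s\ge48\nu K\Delta/\eta$, which always holds for PVDBOW, then*

$$\omega_x(s)\ \ge\ \frac1C\Big[\mathrm{Cut}_x\Big(\frac{s}{CT}\Big)+\mathrm{Fac}_x(s)\Big].$$

In words, **the same expression bounds the displacement of each individual document from both sides**. The constant does not depend on $\alpha$, $x$, $T$, $s$ or $\|q_0\|$.

## 5. Consequences

In this section, $C$ denotes constants that depend only on the model.

### 5.1. Optimal exponents

To return to bounds in terms of $\|q_0\|$, define

$$\gamma=\max_{\|u\|=1}\ \max_{v\in\mathcal N}\ \min_{j:\,\delta_v(j)>0}\delta_u(j),\qquad \Gamma=\max_{\|u\|=1}\ \max_H\ \min_{j\in H^+\cup H^-}\delta_u(j).$$

Taking $u=v$ shows that $\gamma>0$. The words off a facet form a cut, so $\gamma\le\Gamma\le\Delta\le\sqrt2\,\sigma_{\max}(R)$.

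The *overlap* of $x$ is the least number of replacements that puts all its predicted words on one facet:

$$\beta(x)=\min_{v\in\mathcal N}\big|\{t\in I:\delta_v(x_t)>0\}\big| .$$

We write $\beta_s=\max(\beta(x)-s,0)/T$.

**Corollary 5.1 (Lipschitz bound for all perturbations).** *Let $\rho=\|q_0\|$. For all $s\in[T]$,*

$$\bar\omega_x(s)\le C\Big[(1+\rho)e^{\Gamma\rho}+e^{\gamma\rho}\log\Big(2+\frac1{\alpha+\beta_s}\Big)\Big]\frac sT .$$

*The bracket can be replaced by $(1+\rho)e^{\Gamma\rho}$ if $s/T\le e^{-\gamma\rho}/C$, and by $e^{\Gamma\rho}$ if $s/T\le e^{-\Gamma\rho}/C$.*

**Proposition 5.2 (Optimality for every model).** *For every $\rho\ge0$, there are arbitrarily long documents of each of the following two kinds, whose embeddings satisfy $|\|q_0\|-\rho|\le C$ for all small $\alpha$:*

1. *documents with $\omega_x(s)\ge e^{\Gamma\rho}s/(CT)$ for some $s\le C$ and all small $\alpha$;*
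2. *documents with $\beta(x)/T\le Ce^{-\gamma\rho}$.*

Thus **$\Gamma$ is the best exponent in the Lipschitz constant**. Together with the next result, part 2 shows that **$\gamma$ is the best exponent in a range of validity that is uniform in $\alpha$**.

### 5.2. The exact breakdown point

**Corollary 5.3 (Robustness uniformly in $\alpha$).** *Let $s\in[T]$. If $s<\beta(x)$, then for every $\alpha>0$,*

$$\bar\omega_x(s)\le\Big(\frac{3T}{\beta(x)-s}\Big)^{C}\,\frac sT .$$

*If $s\ge\beta(x)$, then $C^{-1}\log(1/\alpha)\le\omega_x(s)\le C\log(1/\alpha)$ for all sufficiently small $\alpha$.*

When the $r_j$ are in general position, each facet contains $d$ words. Then $\beta(x)$ is at least the number of positions in $I$ not occupied by the $d$ most frequent words. Hence **a document with a varied vocabulary tolerates a constant fraction of replacements, however weak the regularization**.

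### 5.3. Two examples

Both examples use PVDBOW with $I=[T]$.

**A jump well before breakdown.** Take the word vectors $0$, $e_1$, $e_2$ and $(e_1+e_2)/10$ in $\mathbb R^2$, and let $k$ be large. For small $\alpha$, Lemma F.2 gives long documents with $q_0=-(k,2k)+O(1)$. Their word frequencies and $p$ are both of order $(1,e^{-k},e^{-2k},e^{-3k/10})$.

Consider the diagonal cut, with $H^+=\{e_2\}$ and $H^-=\{e_1\}$. Its total mass is of order $e^{-k}$, and no cut has a mass of smaller order. By Theorem 4.1, the displacement is of order $e^ks/T$ for $s/T\le e^{-k}/C$, but it is at least $k/C$ for $s/T\ge Ce^{-k}$. A constant factor on $s$ thus produces an unbounded factor on the displacement. This happens far below the breakdown point, since $\beta(x)/T$ is of order $e^{-3k/10}$.

**The role of $\eta$.** Take the word vectors $0,\eta,1$ in $\mathbb R$, with $\eta\le1/2$, as in Bürgisser et al. (2020, Example 2.5). Let $x$ use the three words equally often, and let $s=T$. As $\alpha\to0$, the cut term stays bounded and $\mathrm{Fac}_x(T)\sim\log(1/\alpha)$.

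The document that repeats the first word has embedding $-\xi$, where $\alpha\xi\sim\eta e^{-\eta\xi}$. Hence $\xi\sim\eta^{-1}\log(1/\alpha)$, and the constant of Theorem 4.1 must be at least $1/\eta$ for this model.

## 6. Conclusion

The robustness of a `doc2vec` embedding is determined by the predicted mass on the two sides of each hyperplane and by the depth of the document below each facet.

Our results are sharp for a fixed model. The constant $C$ can be large, since $\eta$ may be very small for a trained matrix, and Proposition 3.1 is then the better numerical certificate within its range. We have not determined when the factor $1+\rho$ in Corollary 5.1 is needed. Like CVG, we treat exact minimizers and the full softmax. Finite optimization runs, hierarchical softmax and negative sampling are left for future work.

## Appendix A. General organization

Appendix B collects elementary facts and proves Proposition 3.1. Appendix C reduces the problem to lines, which are analyzed in Appendix D. Theorem 4.1 is proved in Appendix E, and the results of Section 5 in Appendix F.

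Throughout, $\varepsilon=s/T\le1$ and $\mathrm d_H(x,\tilde x)\le s$. The value of $C$ may increase from line to line.

## Appendix B. Elementary facts

### B.1. The softmax objective

For every context vector $\pi$ and all $q,q',j$, the definition of $\sigma$ gives

$$K^{-1}\le\frac{\sigma_j(\pi+Rq)}{\sigma_j(Rq)}\le K,\qquad \frac{\sigma_j(\pi+Rq')}{\sigma_j(\pi+Rq)}\le e^{\Delta\|q'-q\|}.\tag{1}$$

These comparisons pass to expectations of nonnegative functions. They also pass to variances, because $\mathrm{Var}(z)=\min_c\mathbb E(z-c)^2$.

Let $p'=\sigma(\pi+Rq)$. The gradient of $q\mapsto\psi_i(\pi+Rq)$ is $\mathbb E_{p'}r-r_i$. Its Hessian is the covariance form

$$(v,w)\mapsto\sum_{j<k}p'_jp'_k\,\langle v,r_j-r_k\rangle\langle w,r_j-r_k\rangle .\tag{2}$$

This pairwise expression is also used by CVG.

Passing from $x$ to $\tilde x$ changes at most $s$ target words and $2\nu s$ contexts. Each change moves one gradient term by at most $\Delta$. Hence, for all $q$,

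$$\|\nabla J_\mu(q)-\nabla J_x(q)\|\le N\Delta\varepsilon .\tag{3}$$

Define the predicted depth $M_v(x,q)=\frac1T\sum_{t\in I}\mathbb E_{\sigma(\pi_t+Rq)}\delta_v$. The gradient formula reads

$$\langle v,\nabla J_x(q)\rangle=m_v(x)-M_v(x,q)+\alpha\langle v,q\rangle .\tag{4}$$

In particular, $M_v=M_v(x,q_0)$. Finally, $\frac\alpha2\|q_0\|^2\le J_x(q_0)\le J_x(0)\le\log(KD)$, so

$$\alpha\|q_0\|\le\sqrt{2\alpha\log(KD)} .\tag{5}$$

### B.2. The function $\tau$

The function $\tau(a,b,\varepsilon')$ is nonincreasing in $a,b$ and increasing in $\varepsilon'$. We have $1-e^{-y}\le y\le e^y-1$, and $e^y-1\le2y$ on $[0,1]$. Therefore

$$\min\Big(1,\frac{\varepsilon'}{2(a+b)+\alpha}\Big)\le\tau(a,b,\varepsilon')\le\frac{\varepsilon'}{a+\alpha}.\tag{6}$$

Also, $W_{a,b}(y)$ is at least $a(e^y-1)$ and at least $(a+b)(1-e^{-y})$. Thus

$$\tau\le\log\Big(1+\frac{\varepsilon'}{a}\Big)\ \text{ if }a>0,\qquad \tau\le\frac{2\varepsilon'}{a+b}\ \text{ if }\varepsilon'\le\frac{a+b}2 .\tag{7}$$

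### B.3. Proof of Proposition 3.1

Write $q(\mu)=q_0+\xi u$ with $\|u\|=1$ and $\xi\ge0$. Let $g(y)=\langle u,\nabla J_x(q_0+yu)\rangle$. Then $g(0)=0$, and $g(\xi)\le N\Delta\varepsilon$ by (3). Since $g'\ge\alpha$, the first bound follows.

By (1), $g'(y)\ge\lambda e^{-\Delta y}$. Integrating gives $1-e^{-\Delta\xi}\le N\Delta^2\varepsilon/\lambda$. The second bound follows from $-\log(1-y)\le2y$ on $[0,1/2]$.

Finally, every predicted probability at $q_0$ is at least $e^{-\Delta\|q_0\|}/(KD)$. If $Ru\perp\mathbb 1$, then $\sum_j(\langle u,r_j\rangle-c)^2\ge\|Ru\|^2$ for all $c$. Together with $|I|\ge T/2$, this gives the bound on $\lambda$. ∎

## Appendix C. From trajectories to lines

**Lemma C.1 (Conformal decomposition).** *Every $w\ne0$ is a sum $\sum_ic_iv_i$ of at most $d$ terms, with $c_i>0$ and $v_i\in\mathcal V$, such that $\langle a,v_i\rangle\langle a,v_{i'}\rangle\ge0$ for all $a\in\mathcal A$ and all $i,i'$. In particular, if $\langle a,v_i\rangle\neq0$, then $\langle a,w\rangle$ is nonzero and has the same sign.*

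*Proof.* Choose signs $\varsigma_a\in\{\pm1\}$ with $\varsigma_a\langle a,w\rangle\ge0$. The cone $\{z:\varsigma_a\langle a,z\rangle\ge0\text{ for all }a\in\mathcal A\}$ contains $w$, and it is pointed because $\mathcal A$ spans $\mathbb R^d$. Each of its extreme rays satisfies $d-1$ independent constraints with equality, so it is generated by an element of $\mathcal V$. Carathéodory's theorem for cones concludes. ∎

**Lemma C.2 (Line searches measure the distance).** *Fix $\mu\in[0,1]$ and any base point $\bar q$. For $v\in\mathcal V$, let $\xi_v$ minimize $\xi\mapsto J_\mu(\bar q+\xi v)$ over $\xi\ge0$. Then*

$$\frac\eta\Delta\max_{v\in\mathcal V}\xi_v\ \le\ \|q(\mu)-\bar q\|\ \le\ d\max_{v\in\mathcal V}\xi_v .$$

*Proof.* Say that $z$ *agrees* with $v$ if $\langle v,z\rangle\ge0$ and $\langle v,r_j-r_k\rangle\langle z,r_j-r_k\rangle\ge0$ for all $j,k$. By (2), we then have $v^\top\nabla^2J_\mu\,z\ge0$ everywhere. Hence, for all $q$,

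$$\langle v,\nabla J_\mu(q+z)\rangle\ge\langle v,\nabla J_\mu(q)\rangle .\tag{8}$$

Let $w=q(\mu)-\bar q$. The case $w=0$ is trivial, so write $w=\sum_ic_iv_i$ as in Lemma C.1. The vector $w-c_iv_i$ agrees with $v_i$, since $\mathcal A$ contains both the differences and the canonical basis. By (8),

$$\langle v_i,\nabla J_\mu(\bar q+c_iv_i)\rangle\le\langle v_i,\nabla J_\mu(q(\mu))\rangle=0 .$$

Strict convexity gives $\xi_{v_i}\ge c_i$. Thus $\|w\|\le\sum_ic_i\le d\max_v\xi_v$.

Conversely, let $v\in\mathcal V$ and $c=\Delta\|w\|/\eta\ge\|w\|$. Every nonzero $|\langle cv,r_j-r_k\rangle|$ is at least $\Delta\|w\|$, so $cv-w$ agrees with $v$. Applying (8) at $q=q(\mu)$ gives $\langle v,\nabla J_\mu(\bar q+cv)\rangle\ge0$. Thus $\xi_v\le c$. ∎

## Appendix D. Estimates along a line

Fix $v\in\mathcal V$ and put $z_j=\langle v,r_j\rangle$. We call these values *levels*. They are not all equal, and distinct levels differ by an amount in $[\eta,\Delta]$. For $\xi\ge0$, define

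$$p^\xi=\sigma(R(q_0+\xi v)),\qquad\phi(\xi)=\mathbb E_{p^\xi}z-\mathbb E_pz,\qquad g_\mu(\xi)=\langle v,\nabla J_\mu(q_0+\xi v)\rangle .$$

Since $\phi'=\mathrm{Var}_{p^\xi}(z)$, the comparison (1) and $|I|\ge T/2$ give

$$\frac{\phi(\xi)}{2K}+\alpha\xi\ \le\ g_\mu(\xi)-g_\mu(0)\ \le\ K\phi(\xi)+\alpha\xi .\tag{9}$$

The mass of the top words under $p^\xi$ increases continuously to $1$. Let $\xi^*\ge0$ be the first time at which it is at least $1/2$.

**Lemma D.1 (Comparison with cuts).**

1. *For every level $\theta$ and every $\xi\ge0$, we have $\phi(\xi)\le\Delta\,W_{p(z>\theta),\,p(z<\theta)}(\Delta\xi)$.*
2. *If $0<\xi\le\xi^*$, then some cut $H$ satisfies $\phi(\xi)\ge\frac\eta4W_{p(H^+),\,p(H^-)}(\eta\xi/2)$.*

*Proof.* For part 1, let $\hat p_j=p_je^{\xi(z_j-\theta)}$. Then $\|\hat p-p\|_1\le W_{p(z>\theta),p(z<\theta)}(\Delta\xi)$. Since $p^\xi=\hat p/\|\hat p\|_1$, we also have

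$$\|p^\xi-\hat p\|_1=\big|1-\|\hat p\|_1\big|\le\|\hat p-p\|_1 .$$

We conclude with $\phi(\xi)\le\frac\Delta2\|p^\xi-p\|_1$.

For part 2, write $p^\xi_j=p_je^{\xi(z_j-\zeta)}$ with $\zeta\in\mathbb R$, and let $\theta$ be a level nearest to $\zeta$. If $z_j\ne\theta$, then $z_j-\zeta$ has the sign of $z_j-\theta$, and $|z_j-\zeta|\ge\eta/2$. With $y=\eta\xi/2$, it follows that

$$\phi(\xi)=\sum_j(p^\xi_j-p_j)(z_j-\theta)\ge\eta\,W_{p(z>\theta),\,p(z<\theta)}(y).$$

If $\theta$ is not the top level, it defines a cut and we are done.

Suppose that $\theta$ is the top level. Since $0<\xi\le\xi^*$,

$$\tfrac12\le p^\xi(z<\theta)\le e^{-y}p(z<\theta).$$

Hence $e^y\le2$ and $p(z<\theta)\ge1/2$. Therefore $\phi(\xi)\ge\frac\eta2(1-e^{-y})\ge\frac\eta4(e^y-1)$. As $W_{a,b}(y)\le e^y-1$ whenever $a+b\le1$, any cut works. ∎

Now put $M^\mu(\xi)=(1-\mu)M_v(x,q_0+\xi v)+\mu M_v(\tilde x,q_0+\xi v)$. By (4),

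$$g_\mu(\xi)=M_v-M^\mu(\xi)+\alpha\xi-\mu\big(m_v(x)-m_v(\tilde x)\big).\tag{10}$$

**Lemma D.2 (Decay of the predicted depth).** *Let $\kappa=4\nu K^2$. Then*

$$M^\mu(\xi)\ge M_v\,e^{-\kappa\varepsilon-\Delta\xi}\quad\text{for }\xi\ge0,\qquad M^\mu(\xi)\le M_v\,e^{\kappa\varepsilon-\eta(\xi-\xi^*)/(2K)}\quad\text{for }\xi\ge\xi^*.$$

*Proof.* By (1), both $M_v$ and $M^\mu(0)$ are at least $\mathbb E_p\delta_v/(2K)$. At most $2\nu s$ contexts change, so they differ by at most $2\nu\varepsilon K\,\mathbb E_p\delta_v$. Their ratio, in either order, is thus at most $1+\kappa\varepsilon\le e^{\kappa\varepsilon}$. The first claim now follows from (1).

For the second, fix a context vector $\pi$. Let $p'=\sigma(\pi+R(q_0+\xi v))$ and $f(\xi)=\mathbb E_{p'}\delta_v$. Keeping in (2) only the pairs made of a top word and a non-top word, we get

$$-f'(\xi)=\mathrm{Var}_{p'}(z)\ge p'(\delta_v=0)\,\mathbb E_{p'}\delta_v^2\ge\eta\,p'(\delta_v=0)\,f(\xi).$$

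So $f$ is nonincreasing, and (1) gives $f'\le-\eta f/(2K)$ on $[\xi^*,\infty)$. We integrate and sum over the positions of both documents. ∎

## Appendix E. Proof of Theorem 4.1

We apply Lemma C.2 with $\bar q=q_0$. Since $\eta\le\Delta$, every constant below is bounded by a polynomial of the stated kind.

### E.1. Upper bound

By (6), $\mathrm{Cut}_x(\varepsilon)\ge\varepsilon/(2+\alpha)$. If $\alpha>1$, the first bound of Proposition 3.1 therefore suffices. Assume from now on that $\alpha\le1$, so that $\varepsilon\le3\,\mathrm{Cut}_x(\varepsilon)$.

Fix $\tilde x$, $\mu$ and $v\in\mathcal V$. By Lemma C.2, it is enough to bound $\xi=\xi_v$. We may assume that $\xi>0$, so that $g_\mu(\xi)=0$.

**Step 1: up to time $\xi^*$.** Let $\xi'=\min(\xi,\xi^*)$. We have $g_0(0)=0$, and $g_0(\xi')\le g_0(\xi)\le N\Delta\varepsilon$ by (3). If $\xi'>0$, then (9) and Lemma D.1 give a cut $H$ with

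$$\frac\eta{8K}W_{p(H^+),\,p(H^-)}(\eta\xi'/2)+\alpha\xi'\le N\Delta\varepsilon .$$

In all cases, $\xi'\le\frac2\eta\mathrm{Cut}_x(C\varepsilon)$. This settles the case $\xi\le\xi^*$.

**Step 2: after time $\xi^*$.** Suppose that $\xi>\xi^*$, and define $y$ by

$$\xi=\xi^*+\frac{2K}\eta(y+\kappa\varepsilon).\tag{11}$$

Both $\xi^*=\xi'$ and $\varepsilon$ are at most $C\,\mathrm{Cut}_x(C\varepsilon)$, so we are done if $y\le0$. If $y>0$, then (10) and Lemma D.2 give

$$M_v(1-e^{-y})+\alpha\xi\le\mu\big(m_v(x)-m_v(\tilde x)\big).\tag{12}$$

**Step 3: passing to a facet.** Let $j$ be a top word for $v$. Then $v$ lies in the normal cone of the polytope at $r_j$. So $v=\sum_ic_in_i$, with at most $d$ terms, where $c_i>0$ and the $n_i\in\mathcal N$ are normals of facets containing $r_j$.

The word $j$ is a top word for every $n_i$, whence $\delta_v=\sum_ic_i\delta_{n_i}$. Evaluating this identity at a word off the $i$-th facet gives $c_i\le\Delta/\eta$. Thus $\Theta:=\sum_ic_i\le d\Delta/\eta$.

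Both $M_v$ and $m_v$ are linear in $\delta_v$, so (12) implies

$$\sum_ic_i\Big[M_{n_i}(1-e^{-y})+\alpha\frac\xi\Theta-h_{n_i}(s)\Big]\le0 .$$

One of the brackets is nonpositive, so $\min(y,\xi/\Theta)\le\mathrm{Fac}_x(s)$. If the minimum is $\xi/\Theta$, we are done. If it is $y$, we conclude with (11). ∎

### E.2. Lower bound

Assume that $s\ge48\nu K\Delta/\eta$.

**Step 1: overwriting a block.** Partition $I$ into $\lceil|I|/s\rceil$ intervals, called blocks, whose lengths differ by at most one. All lengths lie in $[s/3,s]$. Indeed, a single block has length $|I|\ge s/2$, and otherwise each block has length at least $\max(1,\lfloor s/2\rfloor)$.

For $v\in\mathcal V$, define the residuals of $x$ by $\chi_t(v)=\langle v,r_{x_t}-R^\top\sigma(\pi_t+Rq_0)\rangle$. Since $\nabla J_x(q_0)=0$,

$$\sum_{t\in I}\chi_t(v)=T\alpha\langle v,q_0\rangle .\tag{13}$$

Let $\tilde x$ be obtained by overwriting a block $B$ with a top word for $v$. By (1), every new residual in $B$ is at least $\mathbb E_p\delta_v/K$, whatever its context. Outside $B$, at most $2\nu$ residuals change, each by at most $\Delta$. Therefore

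$$-T\langle v,\nabla J_{\tilde x}(q_0)\rangle\ge\frac{|B|}K\,\mathbb E_p\delta_v-\sum_{t\in B}\chi_t(v)-2\nu\Delta .\tag{14}$$

**Step 2: a first lower bound.** Add the inequalities (14) for $v$ and $-v$, with the same block. The residuals cancel, and $\delta_v+\delta_{-v}\ge\eta$. The right-hand sides thus sum to at least

$$\frac{s\eta}{3K}-4\nu\Delta\ge\frac{s\eta}{4K}.$$

So one of the two documents satisfies $\|\nabla J_{\tilde x}(q_0)\|\ge\eta\varepsilon/(8K)$. By (2), $\nabla J_{\tilde x}$ is $(\Delta^2+\alpha)$-Lipschitz. It follows that

$$\frac{\varepsilon}{1+\alpha}\le C\,\omega_x(s).\tag{15}$$

Let $\alpha_0=\min\{1,\eta^2/(128K^2\log(KD))\}$. By (6) and $h_v(s)\le\Delta\varepsilon$, we have $\mathrm{Cut}_x(\varepsilon)+\mathrm{Fac}_x(s)\le(1+\Delta)\varepsilon/\alpha$. So (15) proves the claim when $\alpha>\alpha_0$.

From now on, $\alpha\le\alpha_0$. By (15) and (5),

$$\varepsilon\le C\,\omega_x(s),\qquad\alpha\|q_0\|\le\frac\eta{8K}.\tag{16}$$

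**Step 3: realizing a cut.** Let $H$ be a cut with normal $u$, and let $a=p(H^+)$ and $b=p(H^-)$. If $a>1/2$, then $\tau(a,b,\varepsilon)\le2\varepsilon\le C\omega_x(s)$ by (6) and (16).

Suppose that $a\le1/2$. Choose $j\in H^+$, and let $k$ maximize $\langle u,r_k\rangle$ over $k\notin H^+$. In the decomposition of $u$ given by Lemma C.1, some $v\in\mathcal V$ satisfies $\langle v,r_j-r_k\rangle>0$. With the notation of Appendix D for this $v$, the sign property of that lemma gives

$$\emptyset\ne\{z>z_k\}\subseteq H^+,\qquad\{z<z_k\}\subseteq H^- .$$

In particular, the top words have mass at most $1/2$, so $\mathbb E_p\delta_v\ge\eta/2$.

By (13), (16) and $T\le2|I|$, some block satisfies $\sum_{t\in B}\chi_t(v)\le|B|\eta/(4K)$. Overwrite this block. Then (14) gives

$$-g_1(0)\ge\frac1T\Big(\frac{s\eta}{12K}-2\nu\Delta\Big)\ge\frac{\eta\varepsilon}{24K}.$$

Hence $\xi_v>0$ and $g_1(\xi_v)=0$. By (9) and Lemma D.1 with $\theta=z_k$,

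$$\frac{\eta\varepsilon}{24K}\le K\Delta\,W_{a,b}(\Delta\xi_v)+\alpha\xi_v .$$

Thus $\tau(a,b,\varepsilon/C)\le\Delta\xi_v$, and Lemma C.2 gives $\xi_v\le\Delta\omega_x(s)/\eta$. Maximizing over $H$, we obtain $\mathrm{Cut}_x(\varepsilon/C)\le C\omega_x(s)$.

**Step 4: realizing a facet.** Let $v\in\mathcal N$. Replace the $\min(s,|I|)$ deepest words at positions in $I$ by a top word, so that $m_v(x)-m_v(\tilde x)=h_v(s)$. Since $g_1(\xi_v)\ge0$, identity (10) and Lemma D.2 give

$$h_v(s)\le M_v\big(1-e^{-\kappa\varepsilon-\Delta\xi_v}\big)+\alpha\xi_v .$$

Hence $\tau(0,M_v,h_v(s))\le\kappa\varepsilon+(1+\Delta)\xi_v$. By (16) and Lemma C.2, this is at most $C\omega_x(s)$. So $\mathrm{Fac}_x(s)\le C\omega_x(s)$, which completes the proof. ∎

## Appendix F. Omitted proofs for Section 5

### F.1. Auxiliary results

**Lemma F.1 (Size of the embeddings).** *For all $\mu\in[0,1]$, we have $\|q(\mu)\|\le C\log\big(2+1/(\alpha+\beta_s)\big)$.*

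*Proof.* Apply Lemma C.2 with $\bar q=0$, and fix $v\in\mathcal V$. The top words for $v$ lie on a common facet, so $m_v(x)$ and $m_v(\tilde x)$ are both at least $\eta\beta_s$. Every non-top word satisfies $\sigma_j(\xi Rv)\le e^{-\eta\xi}$. If $\xi_v\ge1$, the derivative of $J_\mu$ along $v$ vanishes at $\xi_vv$. Then (4) and (1) give

$$\eta\beta_s+\alpha\le KD\Delta\,e^{-\eta\xi_v}.$$

This bounds every $\xi_v$ as required. ∎

**Lemma F.2 (Prescribing the embedding).** *Let $q^*\in\mathbb R^d$ and $p^*=\sigma(Rq^*)$. Let $f$ be the empirical distribution of $(x_t)_{t\in I}$. If $\|f-p^*\|_1$ and $\alpha$ are small enough, in terms of the model and $q^*$ only, then $\|q_0-q^*\|\le d(1+\log K)/\eta$.*

*Proof.* Let $c=(1+\log K)/\eta$. Fix $v\in\mathcal V$ and a context vector $\pi$, and put $z=Rv$. The distribution $p'=\sigma(\pi+R(q^*+cv))$ is proportional to $p^*e^{\pi+cz}$, coordinatewise.

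If $z_j>z_k$, then $\pi_j+cz_j>\pi_k+cz_k$. The pairwise formula for covariances therefore gives

$$\mathbb E_{p'}z-\mathbb E_{p^*}z=\frac{\mathrm{Cov}_{p^*}(z,e^{\pi+cz})}{\mathbb E_{p^*}e^{\pi+cz}}>0 .$$

Let $c^*>0$ be the minimum of this difference over the finitely many pairs $(v,\pi)$. Then

$$\langle v,\nabla J_x(q^*+cv)\rangle\ge\frac{|I|}T\big(c^*-\Delta\|f-p^*\|_1\big)-\alpha\|q^*\| .$$

This is positive when $\|f-p^*\|_1$ and $\alpha$ are small. So $\xi_v\le c$ for all $v$ in Lemma C.2, applied with $\mu=0$ and $\bar q=q^*$. ∎

### F.2. Proof of Corollary 5.1

Write $q_0=\rho u$ with $\|u\|=1$. Then $p_j\ge e^{-\rho\delta_u(j)}/D$. So every cut $H$ and every $v\in\mathcal N$ satisfy

$$p(H^+)+p(H^-)\ge\frac{e^{-\Gamma\rho}}D,\qquad p(H^+)\ge\frac{e^{-\Delta\rho}}D,\qquad M_v\ge\frac{\eta\,e^{-\gamma\rho}}{2KD}.$$

We first bound the cut term of Theorem 4.1. If $\varepsilon\le e^{-\Gamma\rho}/C$, the second bound in (7) shows that it is at most $Ce^{\Gamma\rho}\varepsilon$. Otherwise, the first bound in (7) shows that it is at most $C(1+\rho)$, and hence at most $C(1+\rho)e^{\Gamma\rho}\varepsilon$.

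If $\varepsilon\le e^{-\gamma\rho}/C$, then $h_v(s)\le\Delta\varepsilon\le M_v/2$, and (7) gives $\mathrm{Fac}_x(s)\le Ce^{\gamma\rho}\varepsilon$. Since $\gamma\le\Gamma$, Theorem 4.1 yields both refined bounds.

In the remaining case, $Ce^{\gamma\rho}\varepsilon\ge1$. The claim then follows from Lemma F.1 and the triangle inequality. ∎

### F.3. Proof of Proposition 5.2

Let $u$ be a unit vector attaining $\Gamma$ for part 1, or $\gamma$ for part 2. Put $q^*=\rho u$ and $p^*=\sigma(Rq^*)$, so that $p^*_j\le e^{-\rho\delta_u(j)}$. For every large $T$, choose a document whose frequencies $f$ satisfy $f\le2p^*$ and the hypothesis of Lemma F.2. Then $\|q_0-q^*\|\le C$ for all small $\alpha$.

For part 1, (1) gives $p\le Cp^*$. The cut attaining $\Gamma$ thus has $p(H^+)+p(H^-)\le Ce^{-\Gamma\rho}$. Take $s=\max(1,\lceil48\nu K\Delta/\eta\rceil)$, $\alpha\le e^{-\Gamma\rho}$ and $T$ large. The lower bounds in Theorem 4.1 and (6) give $\omega_x(s)\ge e^{\Gamma\rho}\varepsilon/C$.

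For part 2, let $v\in\mathcal N$ attain $\gamma$. Then $\beta(x)\le T\,f(\delta_v>0)\le2DTe^{-\gamma\rho}$. ∎

### F.4. Proof of Corollary 5.3

Suppose that $s<\beta(x)$, so that $0<\beta_s\le1$. Lemma F.1 gives $\|q_0\|\le C\log(3/\beta_s)$. Inserting this in Corollary 5.1 proves the first claim.

Suppose that $s\ge\beta(x)$. The upper bound follows from Lemma F.1. For the lower bound, let $v\in\mathcal N$ attain $\beta(x)$. Within distance $s$ of $x$, there is a document $x'$ with $m_v(x')=0$. Since $s\ge1$, there is also one, $x''$, with $m_v(x'')\ge\eta/T$.

Let $q'$ and $q''$ be their embeddings, and let $a_\alpha=\sqrt{2\alpha\log(KD)}$. By (4) and (5),

$$M_v(x',q')\le a_\alpha,\qquad M_v(x'',q'')\ge\frac\eta T-a_\alpha .$$

On the other hand, (1) gives $M_v(x'',q'')\le K^2e^{\Delta\|q'-q''\|}M_v(x',q')$. Since $\|q'-q''\|\le2\omega_x(s)$, we obtain, for small $\alpha$,

$$\omega_x(s)\ge\frac1{2\Delta}\log\frac{\eta/T-a_\alpha}{K^2a_\alpha}=\frac{1+o(1)}{4\Delta}\log\frac1\alpha\qquad(\alpha\to0).$$

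This proves the lower bound. ∎
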